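# Accretive Vector Fields and Flatness of Amenable Periodic Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study what the existence of a single accretive vector field implies for a complete Riemannian manifold that is periodic and amenable, such as the universal cover of a closed manifold with amenable fundamental group. Vector fields are single-valued and everywhere defined. We prove that such a manifold carries a nonzero locally Lipschitz accretive field if and only if it carries a unit Killing field. It carries a continuous accretive field with an isolated singularity if and only if it is a Euclidean space. No sign is assumed for the curvature, and no growth condition is imposed on the field. Both results fail for monotone fields. We also show that the periodic manifolds carrying a $C^1$ strongly monotone field with bounded symmetrized derivative are exactly the simply connected nilpotent Lie groups with a left-invariant metric and a derivation whose symmetric part is positive definite.

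**Keywords** Accretive vector field · Monotone vector field · Singularity · Amenability · Killing vector field · Nilpotent Lie group

## 1 Introduction

Monotonicity and accretivity are two ways of saying that an operator pushes points apart. An operator $A$ on a Hilbert space is monotone when $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$, and accretive when none of the maps $I+rA$, $r\ge0$, decreases any distance. The two conditions are equivalent.

Monotone vector fields on Riemannian manifolds were studied by Németh [1] and by Da Cruz Neto, Ferreira and Lucambio Pérez [2]; the latter authors derived topological and metric consequences of their existence. Accretive vector fields were introduced by Wang, López, Martín-Márquez and Li [3], through the inequality

$$d(x,y)\le d\big(\exp_x rA(x),\exp_y rA(y)\big).\tag{1}$$

It expresses that the steps of the proximal point method are nonexpansive; see [4, 5] for later work on this property. By [3], accretive fields are always monotone, and the converse holds on Hadamard manifolds. In particular, every Hadamard manifold carries a strongly accretive field, namely $x\mapsto-\exp_x^{-1}p$. One may therefore ask how much of the rigidity of nonpositive curvature follows from the existence of one such field, and whether a monotone field would do as well.

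The rigidity we have in mind goes back to Avez [6], who showed that a closed manifold without focal points is flat unless its fundamental group grows exponentially. Zimmer [7] proved that a closed manifold of nonpositive curvature with amenable fundamental group is flat; see [8, 9] for extensions to amenable groups of isometries. For closed manifolds without conjugate points, flatness holds when the fundamental group is virtually solvable. This combines the theorem of Burago and Ivanov on tori [10] with results of Croke, Schroeder, Kleiner and Lebedeva; see [11, 12]. All these theorems assume something about every geodesic of the manifold. A given accretive field directly constrains only one geodesic issuing from each point. It need not be a gradient, and its length may grow arbitrarily fast.

We answer the question for everywhere defined, single-valued fields on manifolds that are periodic and amenable (Definition 2.3). Any nonzero locally Lipschitz accretive field forces the existence of a unit Killing field (Theorem 4.5). Our main result, Theorem 5.2, is that a continuous accretive field with an isolated singularity forces the manifold to be Euclidean. Thus *a closed manifold with amenable fundamental group is flat if and only if its universal cover carries a continuous strongly accretive vector field*. Theorem 5.2 contains the statements of Avez and Zimmer quoted above, though not the theorem of Burago and Ivanov.

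Monotone fields behave differently. The space Sol and the universal covers of nonflat tori of revolution carry smooth strongly monotone fields, yet no nonzero locally Lipschitz accretive field (Example 6.1). Rigidity returns when the symmetrized derivative is also bounded above, and the models are then nilpotent groups (Theorem 6.2).

Section 2 contains the definitions and an averaging lemma. In Sect. 3 we study limits of the directions of monotone fields. In Sect. 4 accretivity is used to produce a Killing field from these limits. Section 5 proves the flatness theorem, and Sect. 6 treats strongly monotone fields.

## 2 Preliminaries

We refer to [13] for Riemannian geometry and to [14] for the area and coarea formulas. Throughout, $(M,g)$ is a smooth, complete, connected Riemannian manifold of dimension $m\ge2$. Vector fields are single-valued, and are defined on all of $M$ unless a domain is specified.

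We write $\mathbf B(x,r)$ for open balls and $K^R$ for the closed $R$-neighbourhood of a set $K$. The unit tangent bundle $\pi:SM\to M$ carries the Sasaki metric, whose volume $\lambda$ is invariant under the geodesic flow $\phi_t$. The geodesic with initial velocity $v$ is $\gamma_v$. We abbreviate $\langle A(\pi v),v\rangle$ to $\langle A,v\rangle$. A *singularity* of $A$ is a zero of $A$, and a *pole* is a point $p$ for which $\exp_p$ is a diffeomorphism.

**Definition 2.1** [3] Let $A$ be a vector field, let $\alpha>0$, and put $F_r(x):=\exp_x rA(x)$. Then $A$ is called

- (a) *monotone* if $t\mapsto\langle A,\phi_tv\rangle$ is nondecreasing for each $v\in SM$;
- (b) *$\alpha$-strongly monotone* if $t\mapsto\langle A,\phi_tv\rangle-\alpha t$ is nondecreasing for each $v\in SM$;
- (c) *accretive* if (1) holds for all $x,y\in M$ and $r\ge0$;
- (d) *$\alpha$-strongly accretive* if $(1+\alpha r)d(x,y)\le d(F_rx,F_ry)$ for all $x,y\in M$ and $r\ge0$.

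Every accretive field is monotone [3, Corollary 4.4].

**Lemma 2.2** *If $A$ is continuous and accretive, then each $F_r$ is a homeomorphism of $M$ with nonexpansive inverse.*

*Proof* The map $F_r$ is continuous and injective, so its image is open by invariance of domain. The image is closed by (1) and completeness. □

**Definition 2.3** The manifold $M$ is called

- (a) *periodic* if there is a compact set $K_0$ whose images under the isometries of $M$ cover $M$;
- (b) *amenable* if for all $R,\varepsilon>0$ there is a compact set $Q$ of positive volume with $\operatorname{vol}Q^R\le(1+\varepsilon)\operatorname{vol}Q$.

A normal cover of a closed manifold with amenable deck group has both properties: take for $Q$ the union of the translates of a compact fundamental set by a Følner set.

From now on $M$ is periodic. Its injectivity radius is then positive, and we fix a smaller number $\rho\in(0,1)$. We shall meet Borel measures $\mu$ on $M$ for which there is a constant $C$ such that

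$$\mu(K)\le C\operatorname{vol}(K^1\setminus K)\quad\text{for every compact }K\subset M.\tag{2}$$

**Lemma 2.4** *Let $M$ be periodic and amenable, and let $R,\varepsilon>0$. There is a compact set $Q$ such that, for each $\mu$ satisfying (2), we have $\mu(\mathbf B(x,R))\le C\varepsilon$ for some $x\in Q$.*

*Proof* By periodicity, $V:=\sup_x\operatorname{vol}\mathbf B(x,R)$ is finite. Choose $Q$ with $\operatorname{vol}Q^{R+1}\le(1+\varepsilon/V)\operatorname{vol}Q$. By Fubini's theorem,

$$\int_Q\mu(\mathbf B(x,R))\,dx\le V\mu(Q^R)\le CV\operatorname{vol}(Q^{R+1}\setminus Q)\le C\varepsilon\operatorname{vol}Q.\qquad\square$$

## 3 Limits of Monotone Vector Fields

The length of a monotone field may grow too fast for any normalization by constants, so we take limits of directions only. For a continuous monotone field $A$, put

$$\Lambda(A):=\{v\in SM:\langle A,v\rangle\le0<\langle A,\phi_1v\rangle\},\qquad \mu_A(K):=\lambda\big(\Lambda(A)\cap\pi^{-1}K\big).$$

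**Lemma 3.1** *The measure $\mu_A$ satisfies (2) with $C=\operatorname{vol}S^{m-1}$.*

*Proof* Let $E:=\{v:\langle A,v\rangle>0\}$. Monotonicity gives $E\subset\phi_{-1}E$, and $\Lambda(A)=\phi_{-1}E\setminus E$. Since $\phi_1$ preserves $\lambda$ and maps $\pi^{-1}K$ into $\pi^{-1}K^1$,

$$\mu_A(K)\le\lambda(E\cap\pi^{-1}K^1)-\lambda(E\cap\pi^{-1}K)\le\lambda\big(\pi^{-1}(K^1\setminus K)\big).\qquad\square$$

Borrowing the terminology of [15], we call $G\subset SM$ *quasimonotone* if the numbers

$$\langle w,\exp_x^{-1}y\rangle,\qquad\langle w',\exp_y^{-1}x\rangle\tag{3}$$

are never both positive when $d(x,y)<\rho$, $w\in G_x$ and $w'\in G_y$. Here $G_x:=G\cap T_xM$. If $A$ is monotone, the graph of $A/\|A\|$ over $\{A\ne0\}$ is quasimonotone.

**Lemma 3.2** *Let $G_j$ be quasimonotone sets such that each point of $M$ lies in $\pi(G_j)$ for large $j$. A subsequence converges, in the sense of Kuratowski, to a closed quasimonotone set $G$ with $\pi(G)=M$. The set $U$ of points $x$ for which $G_x$ is a single vector $\nu(x)$ has full measure. Along the subsequence,*

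$$w_j\in G_j,\quad \pi w_j\to x\in U\quad\Longrightarrow\quad w_j\to\nu(x).\tag{4}$$

*Proof* Every sequence of subsets of a second countable space has a Kuratowski convergent subsequence. Quasimonotonicity passes to the limit. Since $\pi$ is proper, $\pi(G)=M$ and (4) holds. Consider the $\sigma$-compact set

$$W:=\{e\in SM:\langle w_1,e\rangle>0>\langle w_2,e\rangle\text{ for some }w_1,w_2\in G_{\pi e}\}.$$

If $e$ and $\phi_te$ both belonged to $W$ with $0<t<\rho$, then the vector $w_1$ for $e$ and the vector $w_2$ for $\phi_te$ would violate quasimonotonicity. So the uncountably many sets $\phi_tW$, $0\le t<\rho$, are disjoint and have equal measure. Hence $\lambda(W)=0$.

If $G_x$ contains $w_1\ne w_2$, then $W_x$ contains a neighbourhood of the direction of $w_1-w_2$ in the unit sphere. By Fubini's theorem, such points $x$ form a null set. □

**Definition 3.3** A sequence $(A_j)$ of continuous monotone fields is *admissible* if, for each compact $K$, we have $\mu_{A_j}(K)\to0$, and $A_j$ has no singularity in $K$ for large $j$.

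The next result derives regularity from the constancy of a sign along geodesics. This idea comes from the Euclidean kinetic formulations of Jabin, Otto and Perthame [16] and of Bochard and Ignat [17].

**Proposition 3.4** *Let $(A_j)$ be admissible. After passing to a subsequence, there are an open set $U$ with $\mathcal H^{m-1}(M\setminus U)=0$ and a locally Lipschitz unit field $\nu$ on $U$ such that $A_j/\|A_j\|\to\nu$ locally uniformly on $U$, and*

$$\langle\nu(x),\exp_x^{-1}y\rangle\,\langle\nu(y),\exp_y^{-1}x\rangle\le0\quad\text{for }x,y\in U,\ d(x,y)<\rho.\tag{5}$$

*Proof* Apply Lemma 3.2 to the graphs of $A_j/\|A_j\|$, obtaining $G$, $U$ and $\nu$.

*Step 1: proof of (5).* The two factors are not both positive. Suppose both are negative, and write $y=\gamma_v(t)$ with $v\in S_xM$ and $t=d(x,y)<1$. By (4), there is a neighbourhood $O$ of $v$ such that $\langle A_j,v'\rangle<0<\langle A_j,\phi_tv'\rangle$ for all $v'\in O$ and all large $j$. By monotonicity $O\subset\Lambda(A_j)$, contrary to admissibility.

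Let $G'\subset G$ be the closure of the graph of $\nu$. All its fibres are nonempty. By (5), the product of the numbers (3) is nonpositive for $w\in G'_x$ and $w'\in G'_y$.

*Step 2: if $G'_z$ is a single vector $w$, then $z\in\operatorname{int}U$ and $\nu$ is Lipschitz near $z$.* Use normal coordinates at $z$ with $w=e_m$, and write $x\prec x'$ if $(x'-x)_m>\frac12|x'-x|$. We have $\nu(y)\to w$ as $y\to z$ in $U$. Hence, for a small $\delta<\rho/3$ and every $y\in U\cap\mathbf B(z,2\delta)$, the coordinate gradient of $x\mapsto\langle\nu(y),\exp_y^{-1}x\rangle$ is within $1/4$ of $e_m$ on $\mathbf B(z,\delta)$. For $x\prec x'$ in $U\cap\mathbf B(z,\delta)$ it follows that

$$\langle\nu(y),\exp_y^{-1}x\rangle<\langle\nu(y),\exp_y^{-1}x'\rangle.$$

Using (5) for the pairs $(x',y)$ and $(x,y)$, we deduce

$$\langle\nu(x'),\exp_{x'}^{-1}y\rangle>0\quad\Longrightarrow\quad\langle\nu(x),\exp_x^{-1}y\rangle\ge0.\tag{6}$$

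Since $U$ is dense, (6) holds for all $y\in\mathbf B(z,2\delta)$.

Let $P$ be parallel transport from $x'$ to $x$ along the minimal geodesic, and suppose that $\Delta:=P\nu(x')-\nu(x)\ne0$. Take $y:=\exp_x(\delta\Delta/\|\Delta\|)$. By smoothness, $\|P\exp_{x'}^{-1}y-\exp_x^{-1}y\|\le C\,d(x,x')$ with $C$ independent of $x,x',y$. Therefore

$$\langle\nu(x),\exp_x^{-1}y\rangle=-\tfrac\delta2\|\Delta\|,\qquad\langle\nu(x'),\exp_{x'}^{-1}y\rangle\ge\tfrac\delta2\|\Delta\|-C\,d(x,x').$$

Now (6) gives $\|\Delta\|\le2C\,d(x,x')/\delta$.

Given any distinct $x,x'\in U\cap\mathbf B(z,\delta/10)$, choose $x''\in U$ close to $x+4|x-x'|e_m$. Then $x\prec x''$ and $x'\prec x''$. Applying the estimate twice, we see that $\nu$ extends to a Lipschitz field $\bar\nu$ on $\mathbf B(z,\delta/10)$, whose graph lies in $G$.

Let $x$ be in this ball and $u\in G_x$. Use quasimonotonicity with $y=\exp_x te$ and let $t\downarrow0$. We find that $\langle u,e\rangle>0$ implies $\langle\bar\nu(x),e\rangle\ge0$. Thus $u=\bar\nu(x)$, and the ball lies in $U$.

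Step 2 applies at every point of $U$. So $U$ is open, $\nu$ is locally Lipschitz, and (4) gives locally uniform convergence.

*Step 3: the size of $M\setminus U$.* Let $\mathcal Y$ be a countable dense subset of $U$. For $y\in\mathcal Y$ consider the smooth hypersurface

$$\Sigma_y:=\exp_y\{u:u\perp\nu(y),\ \|u\|<\rho\}.$$

If $z\notin U$, then $G'_z$ contains two vectors $w_1\ne w_2$, by Step 2. The points $y\in\mathbf B(z,\rho)$ with $\langle w_1,\exp_z^{-1}y\rangle>0>\langle w_2,\exp_z^{-1}y\rangle$ form a nonempty open set. For $y\in\mathcal Y$ in that set, Step 1 gives $\langle\nu(y),\exp_y^{-1}z\rangle=0$. Hence $z\in\Sigma_y$ and $\exp_z^{-1}y\in T_z\Sigma_y$.

These vectors $\exp_z^{-1}y$ span $T_zM$, so two of the hypersurfaces meet transversally at $z$. Thus $M\setminus U$ is contained in countably many submanifolds of codimension two. □

## 4 Accretive Vector Fields and Killing Fields

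We need only a weak form of accretivity.

**Definition 4.1** A continuous monotone field $A$ is *accretive at unit scale* on a compact set $K$ if it has no singularity in $K$, and (1) holds whenever $x,y\in K$ and $0\le r\|A(x)\|\le1$.

Until the end of Proposition 4.3, $(A_j)$ is an admissible sequence such that, for each compact $K$, the field $A_j$ is accretive at unit scale on $K$ for large $j$. Let $U$ and $\nu$ be given by Proposition 3.4. At points where $\nu$ is differentiable, put $k:=\nabla_\nu\nu$; note that $k\perp\nu$. On $\pi^{-1}U$ define

$$\theta(v):=\langle\nu,v\rangle,\qquad H:=\theta^{-1}(0),\qquad H':=\{v\in H:\nu\text{ is differentiable at }\pi v\}.$$

By (5), $\theta(v)\theta(\phi_tv)\ge0$ whenever $|t|<\rho$ and both factors are defined. If only one factor vanished, a small tilt of the corresponding vector would make the product negative. Hence $H$ is locally invariant under the geodesic flow. In particular, $\langle\nabla_v\nu,v\rangle=0$ for $v\in H'$. Splitting a vector $u$ into its components along $\nu$ and $\nu^\perp$, we obtain

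$$\langle\nabla_u\nu,u\rangle=\langle\nu,u\rangle\langle k,u\rangle\quad\text{almost everywhere in }U.\tag{7}$$

So $k$ measures how far $\nu$ is from being a Killing field.

For $v\in H'$, let $J_v$ be the Jacobi field along $\gamma_v$ determined by

$$J_v(0)=\nu(\pi v),\qquad\langle J_v'(0),u\rangle=-\langle\nabla_u\nu,v\rangle\quad\text{for all }u,$$

and put $f_v:=\|J_v\|$. Then $J_v\perp\gamma_v'$, $f_v(0)=1$ and $f_v'(0)=-\langle k,v\rangle$. For smooth $\nu$, these are the holonomy fields of a metric foliation [18].

**Lemma 4.2** *Let $K\subset U$ be compact. There is $t_0>0$ such that the following assertions hold for $v\in H'\cap\pi^{-1}K$ and $0<t<t_0$.*

- (i) *$f_v(t)>0$ and $J_v(t)=f_v(t)\,\nu(\gamma_v(t))$.*
- (ii) *$f_v(t)f_v'(t)\ge f_v'(0)$.*

*Proof* Since $\nabla\nu$ is bounded on $K$, we can choose $t_0<\rho$ such that $K^{t_0}\subset U$ and none of these Jacobi fields vanishes on $[0,t_0]$. Write $x:=\pi v$ and $y:=\gamma_v(t)$.

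(i) Identify $T_vSM$ with the space of Jacobi fields $Y$ along $\gamma_v$ such that $Y'\perp\gamma_v'$. The function $\theta$ is differentiable at $v$. As the Wronskian of two Jacobi fields is constant,

$$d\theta_v(Y)=\langle\nu,Y'(0)\rangle+\langle\nabla_{Y(0)}\nu,v\rangle=\langle J_v(t),Y'(t)\rangle-\langle J_v'(t),Y(t)\rangle.\tag{8}$$

For a unit vector $u\perp\phi_tv$ at $y$, put $v_s:=\phi_{-t}(\cos s\,\phi_tv+\sin s\,u)$. The tangent to this curve at $s=0$ has $Y(t)=0$ and $Y'(t)=u$. Hence

$$\theta(v_s)=s\langle J_v(t),u\rangle+o(s),\qquad\theta(\phi_tv_s)=\langle\nu(y),u\rangle\sin s.\tag{9}$$

If $u\perp\nu(y)$, then $v_s\in H$ for small $s$ by invariance, so $J_v(t)\perp u$. Thus $J_v(t)$ is a multiple of $\nu(y)$. The multiple is positive by continuity in $t$.

(ii) Take $u=\nu(y)$ in (9), and put $q_j(s):=\|A_j(y)\|/\|A_j(\pi v_s)\|$ and $\nu_j:=A_j/\|A_j\|$. Monotonicity gives

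$$\langle\nu_j,v_s\rangle\le q_j(s)\,\langle\nu_j,\phi_tv_s\rangle.$$

Given $\varepsilon>0$, fix a sufficiently small $s\in(0,\varepsilon)$ and use this inequality at $s$ and at $-s$. By (9), for large $j$,

$$q_j(s)>f_v(t)-\varepsilon,\qquad q_j(-s)<f_v(t)+\varepsilon.$$

Since $q_j$ is continuous, it takes a value within $\varepsilon$ of $f_v(t)$ on $[-s,s]$. So, along a subsequence, there are points $x_j\to x$ with $\|A_j(y)\|/\|A_j(x_j)\|\to f_v(t)$.

Apply (1) to $A_j$ at $x_j$ and $y$, with $r=\tau/\|A_j(x_j)\|$ and $0\le\tau\le1$. In the limit, by (i),

$$t\le d\big(\exp_x\tau J_v(0),\exp_y\tau J_v(t)\big).$$

Hence the length $L(\tau)$ of the curve $s\mapsto\exp_{\gamma_v(s)}\tau J_v(s)$, $0\le s\le t$, satisfies $L(\tau)\ge L(0)$. We have $L'(0)=0$, and the transversal curves of this variation are geodesics. The second variation formula therefore gives

$$0\le L''(0)=\langle J_v,J_v'\rangle\big|_0^t=f_v(t)f_v'(t)-f_v'(0).\qquad\square$$

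**Proposition 4.3** *The measure $\|k\|\,dx$ satisfies (2). In the sense of distributions on all of $M$,*

$$\mathcal L_\nu g=\nu^\flat\otimes k^\flat+k^\flat\otimes\nu^\flat.\tag{10}$$

*Proof* In a local trivialization, the equation $\langle\nu(x),v\rangle=0$ can be solved for one coordinate of the direction $v$. Thus $H$ is a locally Lipschitz hypersurface of $\pi^{-1}U$, locally bi-Lipschitz to $U\times S^{m-2}$ over $U$. The set $H'$ has full $\mathcal H^{2m-2}$-measure in $H$, and $T_vH=\ker d\theta_v$ for $v\in H'$. Define

$$\sigma:=\|d\theta\|^{-1}\,\mathcal H^{2m-2}|_H.$$

On $H$, the vertical gradient of $\theta$ is the unit vector $\nu$. So the coarea factor of $\pi|_H$ is $\|d\theta\|^{-1}$, and

$$\int\Psi\,d\sigma=\int_U\int_{H_x}\Psi\,d\mathcal H^{m-2}\,dx\quad\text{for Borel }\Psi\ge0.\tag{11}$$

Let $0\le\eta\in C_c^\infty(U)$, let $K\subset U$ be a compact neighbourhood of its support, and let $t>0$ be small. The diffeomorphism $\phi_t$ locally preserves $H$. Hence, for almost every $v\in H\cap\pi^{-1}K$, both $v$ and $\phi_tv$ lie in $H'$. For such $v$, the forms $d\theta_v$ and $d(\theta\circ\phi_t)_v$ have the same kernel $T_vH$. By (9),

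$$d\theta_v=f_v(t)\,d(\theta\circ\phi_t)_v.\tag{12}$$

We draw two consequences. First, $\phi_t$ preserves volume, so its Jacobian along $H$ equals

$$\frac{\|d\theta_{\phi_tv}\|}{\|d(\theta\circ\phi_t)_v\|}=f_v(t)\,\frac{\|d\theta_{\phi_tv}\|}{\|d\theta_v\|}.$$

By the area formula, for Borel $\Psi\ge0$ vanishing outside $\pi^{-1}(\operatorname{supp}\eta)$,

$$\int\Psi\,d\sigma=\int\Psi(\phi_tv)\,f_v(t)\,d\sigma(v).\tag{13}$$

Second, evaluate (12) on the Jacobi field with $Y(t)=\nu(\gamma_v(t))$ and $Y'(t)=0$. By (8) and Lemma 4.2(i), we get $f_v'(t)=-f_v(t)\langle k,\phi_tv\rangle$. Put

$$H^+:=\{v\in H':\langle k,v\rangle<0\}=\{v\in H':f_v'(0)>0\}.$$

Lemma 4.2(ii) now shows that $\phi_tv\in H^+$ for almost every $v\in H^+\cap\pi^{-1}K$. Taking $\Psi=(\eta\circ\pi)\mathbf 1_{H^+}$ in (13), we obtain

$$\int_{H^+}\eta(\pi v)\,d\sigma\ge\int_{H^+}\eta(\gamma_v(t))\,f_v(t)\,d\sigma.$$

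Equality holds at $t=0$. We may differentiate there, because $\nabla\nu$ is bounded on $K$. This gives

$$\int_{H^+}\eta\,|\langle k,v\rangle|\,d\sigma\le\int_{H^+}\|\nabla\eta\|\,d\sigma.$$

Since $k\perp\nu$, formula (11) yields a constant $C_m$, depending only on $m$, such that

$$\int\eta\,\|k\|\,dx\le C_m\int\|\nabla\eta\|\,dx.\tag{14}$$

It remains to pass from $U$ to $M$. Let $Z\subset M\setminus U$ be compact. It can be covered by finitely many balls centred in $Z$ with $\sum r_l^{m-1}$ arbitrarily small. So there are smooth functions $\zeta_i:M\to[0,1]$ that vanish near $Z$, tend to $1$ on $U$, and satisfy $\int\|\nabla\zeta_i\|\,dx\to0$.

Multiplying by such functions and using Fatou's lemma, we get (14) for $0\le\eta\in C_c^\infty(M)$. By approximation, (14) holds for nonnegative Lipschitz $\eta$ of compact support. For any compact $K\subset M$, the choice $\eta=\max\{1-d(\cdot,K),0\}$ gives (2). Finally, (10) holds on $U$ by (7). The same cutoffs extend it to $M$, because $\nu$ is bounded and $k$ is locally integrable on $M$. □

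**Theorem 4.4** *Let $M$ be periodic and amenable. Suppose that, for each compact $K\subset M$, some continuous monotone field is accretive at unit scale on $K$. Then $M$ carries a unit Killing field.*

*Proof* Let $Q_j$ be given by Lemma 2.4 for $R=j$ and $\varepsilon=1/j$. Choose a field $B_j$ that is accretive at unit scale on the closed $j$-neighbourhood of $Q_j$. By Lemma 3.1, there is $x_j\in Q_j$ with $\mu_{B_j}(\mathbf B(x_j,j))\le C/j$. Let $A_j$ be the image of $B_j$ under an isometry taking $x_j$ into $K_0$. The sequence $(A_j)$ satisfies the standing assumptions of this section, and we obtain $\nu$ and $k$ as above.

Now apply Lemma 2.4 to the measure $\|k\|\,dx$, and again move the resulting centres into $K_0$. By (10), we obtain isometric images $X_i$ of $\nu$ such that $\mathcal L_{X_i}g\to0$ in $L^1_{\rm loc}$. By (5), the closures of their graphs are quasimonotone, and they project onto $M$. By Lemma 3.2, a subsequence of $(X_i)$ converges almost everywhere to a unit field $X$.

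Then $\mathcal L_Xg=0$ in the sense of distributions. This implies the elliptic equation $\nabla^*\nabla X=\operatorname{Ric}(X)$, so $X$ agrees almost everywhere with a smooth unit Killing field. □

**Theorem 4.5** *For a periodic amenable manifold $M$, the following assertions are equivalent.*

- (i) *$M$ carries a locally Lipschitz accretive field that is not identically zero.*
- (ii) *$M$ carries a continuous accretive field without singularities.*
- (iii) *$M$ carries a unit Killing field.*

*Proof* The orbits of a unit Killing field are geodesics [19]. Its maps $F_r$ therefore form its flow and are isometries. So (iii) implies (i) and (ii). By Theorem 4.4, (ii) implies (iii).

Let $A$ be as in (i). We may assume that its set $Z$ of singularities is nonempty. We claim that

$$r\|A(x)\|\le2\,d(F_rx,Z)\quad\text{for }x\in M,\ r\ge0.\tag{15}$$

Let $c:[0,l]\to M$ be a shortest unit-speed geodesic from $Z$ to $F_rx$. By Lemma 2.2, $x_s:=F_r^{-1}c(s)$ is a $1$-Lipschitz curve from $c(0)$ to $x$. So $w_s:=rA(x_s)$ is a Lipschitz curve in $TM$, with $w_0=0$ and $\exp_{x_s}w_s=c(s)$. By the first variation formula, for almost every $s$,

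$$\frac d{ds}\,\tfrac12\|w_s\|^2=\langle c'(s),\gamma_{w_s}'(1)\rangle-\langle\dot x_s,w_s\rangle\le2\|w_s\|.$$

Hence $\|w_l\|\le2l$, which is (15).

Take $x\notin Z$ and let $r\to\infty$. We see that $M\setminus Z$ contains arbitrarily large balls. By periodicity, for each compact $K$ some isometric image of $A$ has no singularity in $K$. Theorem 4.4 gives (iii). □

## 5 Isolated Singularities of Accretive Vector Fields

The first lemma uses neither periodicity nor amenability.

**Lemma 5.1** *Let $p$ be an isolated singularity of a continuous accretive field $A$. Then $p$ is a pole, and $A$ has no other singularity.*

*Proof* In normal coordinates at $p$, monotonicity and the Gauss lemma give $x\cdot A(x)\ge0$. So, for small $\delta$, the field $A$ is homotopic to the identity through nonvanishing fields on $\partial\mathbf B(p,\delta)$, and has degree one there.

Let $w$ be a regular point of $\exp_p$, and put $y:=\exp_pw$. By the implicit function theorem, there is a smooth field $V$ near $p$ with $V(p)=w$ and $\exp_xV(x)=y$. For each small $\delta$ and all large $r$, the field $A-V/r$ also has degree one on $\partial\mathbf B(p,\delta)$. Hence there is a point $x$ with

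$$x\in\mathbf B(p,\delta),\qquad rA(x)=V(x),\qquad F_r(x)=y.\tag{16}$$

Suppose that two distinct regular points have the same image $y$. For small $\delta$, the corresponding fields $V$ differ at every point of $\mathbf B(p,\delta)$. Then (16), with a common large $r$, gives two distinct preimages of $y$ under $F_r$, which is impossible. So $\exp_p$ is injective on its regular points.

Suppose that the open set $O:=\{w:\|w\|>d(p,\exp_pw)\}$ is nonempty. It contains regular points, since conjugate points are isolated along a geodesic. Their images form a nonempty open set, which contains a point $y$ outside the cut locus of $p$. The minimal geodesic to $y$ provides a second regular preimage, which is not in $O$. This contradiction shows that all geodesics from $p$ are minimal. Thus $p$ is a pole.

Finally, let $y\ne p$ be a singularity. Then (16) with $\delta<d(p,y)$ gives $x\ne y$ with $F_r(x)=y=F_r(y)$, again a contradiction. □

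**Theorem 5.2** *A periodic amenable manifold $M$ carries a continuous accretive vector field with an isolated singularity if and only if it is isometric to $\mathbb R^m$.*

*Proof* On $\mathbb R^m$ take $A(x)=x$. Conversely, let $A$ be such a field, with singularity $p$. By Lemma 5.1, $M$ is simply connected. The de Rham theorem gives $M=\mathbb R^l\times N$, where $N$ has no nonzero parallel field, and every isometry respects this decomposition. Write $p=(0,q)$. Suppose that $N$ is not a point; then $\dim N\ge2$.

The factor $N$ is periodic and has the pole $q$. It is also amenable. Indeed, the slices $Q_\xi\subset N$ of a compact set $Q\subset M$ satisfy $\int_{\mathbb R^l}\operatorname{vol}\big((Q_\xi)^R\big)\,d\xi\le\operatorname{vol}Q^R$. So if $Q$ satisfies Definition 2.3(b), then so does one of its slices.

We verify the hypothesis of Theorem 4.4 on $N$. Write $A=(a,b)$ according to the decomposition, and let $\varepsilon>0$. For $y\in N$, the map $a(\cdot,y)$ is continuous and monotone on $\mathbb R^l$. By Minty's theorem [20], the equation

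$$a(\xi,y)+\varepsilon\xi=0$$

has a unique solution $\xi_\varepsilon(y)$. It depends continuously on $y$, because monotonicity gives

$$\varepsilon|\xi_\varepsilon(y)-\xi_\varepsilon(y')|\le|a(\xi_\varepsilon(y),y')-a(\xi_\varepsilon(y),y)|.$$

Put $B_\varepsilon(y):=b(\xi_\varepsilon(y),y)$. When $l=0$, this simply means $B_\varepsilon=A$.

Let $\gamma:[0,1]\to N$ be a geodesic from $y$ to $y'$, and let $h:=|\xi_\varepsilon(y)-\xi_\varepsilon(y')|$. The monotonicity and accretivity of $A$, applied at $(\xi_\varepsilon(y),y)$ and $(\xi_\varepsilon(y'),y')$, give

$$\langle B_\varepsilon(y'),\gamma'(1)\rangle-\langle B_\varepsilon(y),\gamma'(0)\rangle\ge\varepsilon h^2,\tag{17}$$

$$h^2+d^2(y,y')\le(1-r\varepsilon)^2h^2+d^2\big(\exp_yrB_\varepsilon(y),\exp_{y'}rB_\varepsilon(y')\big).$$

So $B_\varepsilon$ is monotone, and it satisfies (1) for $0\le r\le1/\varepsilon$. Since $\xi_\varepsilon(q)=0$ and $B_\varepsilon(q)=0$, inequality (17) also gives

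$$\varepsilon|\xi_\varepsilon(y)|^2\le\|B_\varepsilon(y)\|\,d(y,q).\tag{18}$$

Let $K\subset N\setminus\{q\}$ be compact. We claim that $\|B_\varepsilon\|\ge\varepsilon$ on $K$ for small $\varepsilon$. Otherwise $\|B_{\varepsilon_i}(y_i)\|<\varepsilon_i$ for some $y_i\in K$ and $\varepsilon_i\to0$. By (18), the points $(\xi_{\varepsilon_i}(y_i),y_i)$ stay bounded, and $A$ tends to zero along them. A cluster point is then a singularity different from $p$, contrary to Lemma 5.1.

Thus $B_\varepsilon$ is accretive at unit scale on $K$ for small $\varepsilon$. Since $N$ is periodic and noncompact, every compact subset of $N$ can be moved off $q$ by an isometry. Theorem 4.4 now provides a unit Killing field $X$ on $N$.

Let $\psi_t$ be the flow of $X$. The orbit $t\mapsto\psi_tq$ is a geodesic issuing from a pole, so it is a ray. Its Busemann function

$$u(y):=\lim_{t\to\infty}\big(t-d(y,\psi_tq)\big)$$

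is finite and $1$-Lipschitz, and $u(\psi_sy)=u(y)+s$. Hence $\nabla u=X$ wherever $u$ is differentiable, so $X^\flat$ is closed. Then $\nabla X$ is both symmetric and skew-symmetric. So $X$ is parallel, contrary to the choice of $N$. □

**Corollary 5.3** *A closed Riemannian manifold with amenable fundamental group is flat if and only if its universal cover carries a continuous strongly accretive vector field.*

*Proof* The field $A(x)=x$ on $\mathbb R^m$ is $1$-strongly accretive. For the converse, by Theorem 5.2 it suffices to show that a continuous $\alpha$-strongly accretive field has exactly one singularity. Uniqueness follows from the definition.

For $r>0$, the map $F_r^{-1}$ is a strict contraction, so it has a fixed point $x_r$. For a fixed $o\in M$,

$$(1+\alpha r)d(o,x_r)\le d(F_ro,x_r)\le r\|A(o)\|+d(o,x_r).$$

Hence $d(o,x_r)\le\|A(o)\|/\alpha$. For small $r$ we therefore have $r\|A(x_r)\|<\rho$, and $\exp_{x_r}rA(x_r)=x_r$ forces $A(x_r)=0$. □

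*Remark 5.4* Let $M$ be simply connected and without focal points, and let $A(x)=-\exp_x^{-1}p$. Then $F_r(\exp_pw)=\exp_p\big((1+r)w\big)$. Jacobi fields vanishing at $p$ have nondecreasing length, so this diffeomorphism shortens no tangent vector, and $A$ is accretive. Thus Theorem 5.2 contains the results of Avez and Zimmer quoted in the introduction.

*Remark 5.5* None of the hypotheses of Theorem 5.2 can be omitted. Hyperbolic space shows that amenability is needed. For periodicity, consider the surface $dr^2+\varphi(r)^2d\vartheta^2$, where $\varphi$ is smooth and convex, equals $r$ near $0$, and has slope $2$ for large $r$. It is an amenable nonflat Hadamard manifold. Finally, on $\mathbb R\times S^2$ the accretive field $\partial_t$ has no singularity, and the accretive field $t\,\partial_t$ has only nonisolated ones.

## 6 Strongly Monotone Vector Fields on Periodic Manifolds

We first show that accretivity cannot be replaced by strong monotonicity in Theorems 4.5 and 5.2.

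*Example 6.1* Give $\mathbb R^{n+1}$ the metric $dz^2+\sum_{i=1}^nh_i(z)^2dx_i^2$, with $h_i$ smooth and positive. Suppose that smooth functions $u_i(z)$ and a constant $c$ satisfy

$$u_i+zh_i'/h_i\ge1,\qquad|h_iu_i'|\le c.$$

Define

$$A:=z\,\partial_z+\sum_i\big(u_i(z)x_i+nc^2x_i^3\big)\partial_{x_i}.$$

If $v$ has components $\zeta,\xi_i$ in the orthonormal frame $\partial_z,h_i^{-1}\partial_{x_i}$, then

$$\langle\nabla_vA,v\rangle=\zeta^2+\sum_i\Big[\big(u_i+zh_i'/h_i+3nc^2x_i^2\big)\xi_i^2+h_iu_i'x_i\xi_i\zeta\Big].$$

Since $c|x_i\xi_i\zeta|\le\zeta^2/(2n)+nc^2x_i^2\xi_i^2/2$, the field $A$ is $\frac12$-strongly monotone.

(a) Take $n=1$, a nonconstant periodic function $h_1$, and $u_1=1+\sqrt{1+z^2}\,\max|h_1'/h_1|$. The surface covers a nonflat torus. It has no unit Killing field, because a surface with such a field is flat [19].

(b) Take $n=2$, $h_{1,2}=e^{\pm z}$ and $u_{1,2}=1+e^{\mp z}$. This is the space Sol, which covers closed manifolds with solvable fundamental group. Its Killing fields are spanned by $\partial_{x_1}$, $\partial_{x_2}$ and $\partial_z-x_1\partial_{x_1}+x_2\partial_{x_2}$; see [21]. No nonzero one is bounded.

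Both manifolds are periodic and amenable. By Theorem 4.5, the only locally Lipschitz accretive field on either of them is zero.

An upper bound on the symmetrized derivative restores rigidity, and amenability need not be assumed. That expansion leads to nilpotent groups is familiar from Gromov [22] and Le Donne [23]. The passage from a vector field to a derivation is familiar from homogeneous Ricci solitons [24]. Here the homogeneity of the given metric is part of the conclusion.

**Theorem 6.2** *Let $M$ be periodic and $0<\alpha\le\beta$. Then $M$ carries a $C^1$ vector field $A$ with*

$$\alpha\|v\|^2\le\langle\nabla_vA,v\rangle\le\beta\|v\|^2\quad\text{for all }v\in TM\tag{19}$$

*if and only if $M$ is isometric to a simply connected nilpotent Lie group with a left-invariant metric, whose Lie algebra has a derivation $D$ with $\alpha\|X\|^2\le\langle DX,X\rangle\le\beta\|X\|^2$ for all $X$.*

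*Proof* Given such a group, let $A$ generate the automorphisms with differentials $e^{tD}$. They pull $g$ back to left-invariant metrics. So $\frac12\mathcal L_Ag$ is left-invariant, and at the identity it is the symmetric part of $D$. This gives (19).

Conversely, assume (19).

*Step 1: the isometry group is amenable.* Along the flow $\Phi_t$ of $-A$, the speed decays at least like $e^{-\alpha t}$. So the flow exists for $t\ge0$, and $A$ has a singularity $p$. Moreover,

$$e^{-\beta t}\|v\|\le\|d\Phi_tv\|\le e^{-\alpha t}\|v\|.$$

Every loop is thus homotopic to arbitrarily short loops, and $M$ is simply connected. For $R=e^{\alpha t}\ge1$, the map $\Phi_t$ sends $\mathbf B(p,R)$ injectively into $\mathbf B(p,1)$. Hence

$$\operatorname{vol}\mathbf B(p,R)\le R^{m\beta/\alpha}\operatorname{vol}\mathbf B(p,1).$$

Consider a maximal $2$-separated set of points of the orbit of $p$ within distance $R$ of $p$. It shows that $\{\psi\in\operatorname{Iso}(M):d(p,\psi p)\le R\}$ is covered by polynomially many left translates of the compact set $\{\psi:d(p,\psi p)\le2\}$. So the locally compact group $\operatorname{Iso}(M)$ has polynomial growth, and is therefore amenable [25].

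*Step 2: an invariant symmetrized derivative.* Let $\mathcal S$ be the set of tensors $S=\frac12\mathcal L_Bg$ with $B\in W^{1,2}_{\rm loc}$ and $\alpha g\le S\le\beta g$ almost everywhere. It is nonempty, convex and invariant under isometries. We show that it is weak* closed, and hence weak* compact, in $L^\infty$.

Exhaust $M$ by connected, relatively compact smooth domains $\Omega_i$. On each of them, Korn's inequality [26] reads

$$\|B\|_{W^{1,2}}\le C_i\big(\|\mathcal L_Bg\|_{L^2}+\|B\|_{L^2}\big).$$

With Rellich's theorem, it shows that $B\mapsto\mathcal L_Bg$ has finite-dimensional kernel and closed range in $L^2(\Omega_i)$. So, for $S$ in the weak* closure of $\mathcal S$, the solutions of $\frac12\mathcal L_Bg=S$ on $\Omega_i$ form a nonempty affine space of finite dimension. The restriction maps between these spaces are injective, since a Killing field on a connected domain is determined by its germ. They are therefore eventually bijective, and a global solution exists.

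The group $\operatorname{Iso}(M)$ acts continuously and affinely on $\mathcal S$. By amenability it fixes some $S=\frac12\mathcal L_Bg$. The equation $\operatorname{div}\mathcal L_Bg=2\operatorname{div}S$ is elliptic and $S$ is bounded, so $B\in W^{1,s}_{\rm loc}$ for all $s<\infty$. In particular $B$ is continuous. It is $\alpha$-strongly monotone along almost every geodesic, and hence along every geodesic. Also, $\psi^*B-B$ is a Killing field for every isometry $\psi$.

*Step 3: $M$ is homogeneous.* Suppose that some $v\in SM$ is orthogonal to all Killing fields. Then so is $\phi_tv$ for every $t$. Choosing an isometry $\psi$ with $\psi(\gamma_v(t))\in K_0$, we get

$$\langle B,\phi_tv\rangle=\langle\psi^*B,\phi_tv\rangle\le\max_{K_0}\|B\|.$$

As $t\to\infty$, this contradicts strong monotonicity. So the Killing fields span every tangent space, and $M$ is homogeneous. The invariant tensor $S$ is then smooth, and so is $B$.

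*Step 4: the nilpotent group.* By Step 1, $B$ has a singularity $o$. After averaging over the compact isotropy group of $o$, we may assume that $B$ is invariant under that group. Let $\mathfrak g$ be the Lie algebra of Killing fields, and let $\mathfrak k$ consist of those vanishing at $o$.

For $X\in\mathfrak g$ we have $\mathcal L_{[X,B]}g=2\mathcal L_XS=0$. So $DX:=[X,B]$ defines a derivation of $\mathfrak g$. It vanishes on $\mathfrak k$, and

$$(DX)(o)=\nabla_{X(o)}B.\tag{20}$$

Thus the eigenvalues of $D$ on $\mathfrak g/\mathfrak k\cong T_oM$ have real part at least $\alpha$. Hence $\mathfrak g=\mathfrak k\oplus\mathfrak n$, where $\mathfrak n$ is the invariant subspace belonging to the eigenvalues of positive real part. Brackets of generalized eigenspaces add the eigenvalues, so $\mathfrak n$ is a nilpotent subalgebra.

The connected group of isometries generated by $\mathfrak n$ has dimension $m$ and an open orbit through $o$. An open orbit of a group of isometries contains a uniform neighbourhood of itself, so it is all of $M$. The orbit map is then a covering, and it is a diffeomorphism because $M$ is simply connected. It pulls $g$ back to a left-invariant metric. By (20), $D|_{\mathfrak n}$ satisfies the required bounds. □

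*Remark 6.3* The Heisenberg group with its standard metric and $D=\operatorname{diag}(1,1,2)$ satisfies (19) with $\alpha=1$ and $\beta=2$. By Theorem 5.2, no continuous strongly monotone field on it that has a singularity is accretive. We do not classify the periodic manifolds carrying a strongly monotone field when the upper bound in (19) is dropped.
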